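# Sub-Gaussian Generalization of Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For decentralized stochastic gradient descent (D-SGD) with $m$ workers, $n$ examples per worker and the standard schedule, the best available stability arguments bound the generalization error by $\mathcal O(\log(1/\delta)/\sqrt{mn})$ with probability $1-\delta$. Uniform stability alone cannot improve this dependence on $\delta$. For smooth convex losses we prove the rate $\mathcal O(\sqrt{\log(1/\delta)/(mn)})$, with a matching lower bound. The bound does not depend on the dimension or on the spectral gap. It holds for the averaged model and for every local model, with heterogeneous data and time-varying directed networks. To our knowledge it is new even for multi-pass SGD on one machine. The proof uses a new stability notion, which controls the Gaussian width of the set of models obtained by changing the data. We also treat strongly convex and nonconvex losses.

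## 1 Introduction

In D-SGD, each worker alternates stochastic gradient steps with averaging over its neighbors (Nedić and Ozdaglar, 2009; Lian et al., 2017). Most of its generalization theory is in expectation. Wang et al. (2026) gave a high-probability bound for convex, $L$-Lipschitz, $\beta$-smooth losses bounded by $M$. After $T$ steps of size $\eta\le2/\beta$, their main theorem bounds the generalization error by a constant times

$$M\sqrt{\frac{\log(1/\delta)}{mn}}+\Big(\frac{\beta L^2\eta^2T}{1-\lambda}+\epsilon_{\rm rms}\Big)\log(mn)\log(1/\delta).\tag{1}$$

Here $1-\lambda$ is the spectral gap of the gossip matrix $P$, and $\epsilon_{\rm rms}\ge 2L^2\eta T/(mn)$ is the root mean square of the sensitivities to single examples.

Take their schedule $\eta=1/\sqrt T$, $T=mn$. The network term in (1) is then the constant $\beta L^2/(1-\lambda)$, so (1) does not vanish. When $\eta\le2\min_iP_{ii}/\beta$, the recursion of Le Bars et al. (2024) removes that term. The inequality of Nguyen-Cung and Nguyen (2026b) removes the factor $\log(mn)$. Combining them gives

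$$M\sqrt{\frac{\log(1/\delta)}{mn}}+\epsilon_{\rm rms}\log(1/\delta).\tag{2}$$

This yields the rate $\log(1/\delta)/\sqrt{mn}$, which Wang et al. set as their target. Nguyen-Cung and Nguyen also show that (2) cannot be improved over the class of uniformly stable algorithms. A model chosen before seeing the data does better, by Hoeffding's inequality. This leads to the following question.

> *Does D-SGD generalize at the rate $\sqrt{\log(1/\delta)/(mn)}$ of a fixed model?*

We show that it does.

| Reference | Stepsize for update (II) | Term added to $M\sqrt{p/(mn)}$ | Rate for $\eta=T^{-1/2}$, $T=mn$ |
|---|---|---|---|
| Wang et al. (2026) | $\eta\le2/\beta$ | $(E_T+\epsilon_{\rm rms})\,p\log(mn)$ | does not vanish |
| Le Bars et al. (2024) with Nguyen-Cung and Nguyen (2026b) | $\eta\le2\min_iP_{ii}/\beta$ | $\epsilon_{\rm rms}\,p$ | $p/\sqrt{mn}$ |
| Theorem 3 | $\eta\le2\min_iP_{ii}/\beta$ | $\epsilon\sqrt p$ | $\sqrt{p/(mn)}$, optimal |

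*Table 1. The convex case with $L,\beta,M$ fixed. Here $p=\log(e/\delta)$, $\epsilon=2L^2\eta T/(mn)\le\epsilon_{\rm rms}$, and $E_T$ is the network term in (1).*

### 1.1 Difference and Technical Challenges

Since (2) is sharp for stable algorithms, we need a property of D-SGD that bounded sensitivity does not capture. Sensitivity controls the *diameter* of the set of outputs reachable by changing some examples. We control its *Gaussian width*. A step that uses a changed example replaces this set by a union of two images of it, and we must show that the width grows only by $\mathcal O(\eta L)$. We do so with an exponential form of the Sudakov–Fernique inequality.

The second task is to turn widths into a tail bound without losing a factor of $\log(mn)$. We transport samples with a large generalization error to much more likely ones. Smoothness makes this transport injective once a noisy copy of the model is known, and the width bound shows that this copy carries little information.

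### 1.2 Contributions

- We introduce Gaussian stability and prove that it gives sub-Gaussian generalization for smooth losses (Theorem 1).
- We prove that D-SGD is Gaussian stable with the same parameter as in the expected bounds (Theorem 2). This gives the optimal rate in $m$, $n$ and $\delta$ (Theorem 3, Corollary 4, Proposition 5). We also improve (1) over its whole stepsize range (Proposition 6).
- We extend the bound to strongly convex losses, nonconvex losses and local models (Theorems 7–9).

## 2 Related Work

### 2.1 Stability and generalization of D-SGD

Hardt et al. (2016) derived the stability of SGD from the nonexpansiveness of gradient steps. Richards and Rebeschini (2020) obtained the same expected bound for D-SGD when averaging follows the gradient step. For the parallel update, Sun et al. (2021) proved bounds with a spectral-gap term. Le Bars et al. (2024) removed that term by attaching the gradient to the self-weight $P_{ii}$, a device we also use. Zeng and Lei (2025) relaxed the Lipschitz and smoothness assumptions. These results are in expectation. The closest high-probability work is Wang et al. (2026).

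### 2.2 High-probability bounds for stable algorithms

For an $\epsilon$-uniformly stable algorithm on $N$ examples, Bousquet and Elisseeff (2002) obtained the stability term $\epsilon\sqrt{N\log(1/\delta)}$. Work of Feldman and Vondrák (2019) and Bousquet et al. (2020) led to $\epsilon\log N\log(1/\delta)$, and Fan and Lei (2024) replaced $\epsilon$ by $\epsilon_{\rm rms}$. Nguyen-Cung and Nguyen (2026a,b) removed $\log N$ and proved a matching lower bound; see also Dewasurendra (2026). The first of these two papers reads an exponential moment as an expected number of fixed points. Appendix C.2 adapts that idea, and it is the starting point of our transport argument.

## 3 Preliminaries

Worker $i$ holds examples $Z_{1(i)},\dots,Z_{n(i)}$. The $N=mn$ examples are independent, need not have the same law, and together form the dataset $S$. The empirical and population risks are

$$R_S(w)=\frac1{mn}\sum_{i,k}f(w;Z_{k(i)}),\qquad R(w)=\mathbb E\,R_S(w).$$

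Models lie in a closed convex set $\mathcal W\subseteq\mathbb R^d$, which may be all of $\mathbb R^d$. Throughout, $\delta\in(0,1)$ and $p=\log(e/\delta)$. The letter $C$ and the symbol $\lesssim$ involve universal constants only. Norms are Euclidean, and $g$ is a standard Gaussian vector. We use the assumptions of Wang et al. (2026) on the loss.

**Assumption 1.** For every $z$, the gradient $\nabla f(\cdot;z)$ is $\beta$-Lipschitz on $\mathbb R^d$ and has norm at most $L$ on $\mathcal W$.

**Assumption 2.** The output $\mathcal A(S)$ under study satisfies $|f(\mathcal A(S);z)|\le M$ for all $S$ and $z$.

**Definition (Gaussian stability).** Let $\gamma\in[0,\infty)^N$. A map $w:\{\pm1\}^N\to\mathbb R^d$ is *$\gamma$-stable* if flipping coordinate $j$ moves it by at most $\gamma_j$, and if for all $\sigma\in\{\pm1\}^N$ and $b\in(0,\infty)^N$,

$$\mathbb E\max_{\sigma'}\Big\{\langle g,w(\sigma')\rangle-\sum_{j:\,\sigma_j'\ne\sigma_j}\frac{\gamma_j}{b_j^2}\Big\}\le\sum_j\gamma_jb_j.\tag{3}$$

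Given datasets $S^+$ and $S^-$, let $S^\sigma$ take its $j$-th example from $S^{\sigma_j}$. An algorithm $\mathcal A$ is *$\Gamma$-Gaussian stable* if, for all $S^\pm$, the map $\sigma\mapsto\mathcal A(S^\sigma)$ is $\gamma$-stable for some $\gamma$ with $\sum_j\gamma_j\le\Gamma$.

The first requirement is a pointwise form of argument stability (Liu et al., 2017). Condition (3) is the new one. All our bounds have the form

$$\mathcal B(\epsilon,M)=\epsilon+M\sqrt{\frac p{mn}}+\epsilon\min\Big\{p,\ \sqrt{p\log\big(1+\beta M/L^2\big)}\Big\}.\tag{4}$$

**Theorem 1.** Let $\mathcal A$ be $\Gamma$-Gaussian stable with values in $\mathcal W$, and let Assumptions 1 and 2 hold. With probability at least $1-\delta$,

$$|R(\mathcal A(S))-R_S(\mathcal A(S))|\lesssim\mathcal B\Big(\frac{L\Gamma}{mn},M\Big).$$

Theorem 1 does not need convexity. It is proved in Appendix C, and the results on D-SGD are proved in Appendix B.

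### 3.1 Decentralized SGD

All workers start at the same point $w^1\in\mathcal W$. At step $t$, worker $i$ selects a local example $Z_{j_t(i)}$. With $\Pi$ the projection onto $\mathcal W$, the two usual updates are

$$w^{t+1}(i)=\Pi\Big[\sum_lP^t_{il}\big(w^t(l)-\eta_t\nabla f(w^t(l);Z_{j_t(l)})\big)\Big],\tag{I}$$

$$w^{t+1}(i)=\Pi\Big[\sum_lP^t_{il}\,w^t(l)-\eta_t\nabla f(w^t(i);Z_{j_t(i)})\Big].\tag{II}$$

The averaged model is $w^t=\frac1m\sum_iw^t(i)$. The matrices $P^t$ need only be nonnegative with row sums one. Put $\kappa_t=1$ for (I) and $\kappa_t=\min_iP^t_{ii}$ for (II).

The indices, the matrices and the stepsizes $\eta_t>0$ may be chosen in any way that is independent of $S$, and we condition on them. This includes sampling with replacement, reshuffling and random networks.

## 4 High-probability Bounds

In this section Assumptions 1 and 2 hold, with output $w^{T+1}$.

### 4.1 Convex Case

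**Theorem 2.** If every $f(\cdot;z)$ is convex and $\eta_t\le2\kappa_t/\beta$, then D-SGD is $\Gamma$-Gaussian stable with $\Gamma=2L\sum_{t\le T}\eta_t$.

Together with Theorem 1, this gives our main result.

**Theorem 3 (Generalization error of D-SGD).** Under the conditions of Theorem 2, let $\epsilon=\frac{2L^2}{mn}\sum_{t\le T}\eta_t$. With probability at least $1-\delta$,

$$|R(w^{T+1})-R_S(w^{T+1})|\lesssim\epsilon+M\sqrt{\frac p{mn}}+\epsilon\min\Big\{p,\sqrt{p\log(1+\beta M/L^2)}\Big\}.$$

**Corollary 4.** Under the same conditions, each of the following holds with probability at least $1-\delta$.

(a) If $\eta_t=1/\sqrt T$ and $T=mn$, then

$$|R(w^{T+1})-R_S(w^{T+1})|\lesssim\Big(M+L^2\sqrt{\log(e+\beta M/L^2)}\Big)\sqrt{\frac{\log(e/\delta)}{mn}}.$$

(b) If $\beta L^2(\sum_t\eta_t)^2\le Mmn$, then $|R(w^{T+1})-R_S(w^{T+1})|\lesssim\epsilon+M\sqrt{p/(mn)}$.

Part (a) is a substitution, and part (b) uses $\log(1+x)\le x$. In (b) the confidence level does not multiply the stability term at all: the bound is the expected bound of Le Bars et al. (2024) plus Hoeffding's term. The algorithm does not need to know $\delta$.

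**Proposition 5 (Lower bound).** There is a universal $c>0$ such that the following holds for $1/c\le p\le mn$. For every network and schedule, some convex problem satisfying Assumptions 1 and 2 has

$$R(w^{T+1})-R_S(w^{T+1})\ge cM\sqrt{p/(mn)}$$

with probability at least $\delta$. If the stepsizes applied to each single example sum to at most $M/(2L^2)$, then $\epsilon/4$ can be added to the right side.

For update (II), Theorem 3 needs positive self-weights. Without them, (1) can still be improved.

**Proposition 6.** Let the losses be convex, $\mathcal W=\mathbb R^d$ and $\eta_t\le2/\beta$. Let $P^t=P$ be symmetric, with $\lambda=\|P-\frac1m\mathbf 1\mathbf 1^\top\|_{\rm op}$, and put $E_T=\beta L^2\sum_{t\le T}\eta_t\sum_{q<t}\eta_q\lambda^{t-q-1}$. For update (II) and $\epsilon$ as in Theorem 3, with probability at least $1-\delta$,

$$|R(w^{T+1})-R_S(w^{T+1})|\lesssim E_T+\mathcal B(\epsilon,M+E_T).$$

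**Remark.** In the nontrivial range $p\le mn$, this is $\lesssim E_T+\epsilon p+M\sqrt{p/(mn)}$. In particular, neither logarithm in (1) multiplies the network term.

### 4.2 Strongly Convex Case

**Theorem 7.** If every $f(\cdot;z)$ is $\mu$-strongly convex and $\eta_t(\beta+\mu)<2\kappa_t$, then D-SGD is $(6L/\mu)$-Gaussian stable. Hence the bound of Theorem 3 holds for every $T$ with $\epsilon=6L^2/(\mu mn)$.

### 4.3 Nonconvex Case

**Theorem 8.** Without convexity, and for any stepsizes and gossip matrices, D-SGD is $\Gamma$-Gaussian stable with

$$\Gamma=\frac{2L}\beta\Big(\prod_{t\le T}(1+\beta\eta_t)-1\Big).$$

Hence the bound of Theorem 3 holds with $\epsilon=L\Gamma/(mn)$.

**Remark.** For $\eta_t=1/(t+1)$ this gives $\epsilon\le2L^2(T+1)^\beta/(\beta mn)$. The corresponding parameter of Wang et al. (2026) has an additional network term that grows like $(T+1)^\beta$ and does not decrease with $mn$.

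## 5 Local Model

Workers may be unable to form the global average. The same guarantees hold without it.

**Theorem 9.** Theorems 2, 3, 7 and 8 and Corollary 4 remain true when the output is a local model $w^{T+1}(i)$. They also remain true for any fixed convex combination of the $w^t(i)$ with $t\le T+1$ and $i\le m$.

**Remark.** The error is measured against the pooled risk $R_S$. On a poorly connected network a local model depends mostly on nearby examples, so the sensitivity bounds are very uneven. With no communication their root mean square is at least $\sqrt m\,\epsilon$. Theorem 9 avoids this loss because only their sum enters.

## 6 Concluding Remarks

The generalization error of D-SGD has a sub-Gaussian tail. Under the standard schedule, its worst-case order for smooth convex losses is $\sqrt{\log(1/\delta)/(mn)}$.

*Limitations.* The sub-Gaussian bound uses smoothness. We do not know whether the last term of (4) is needed outside the regime of Corollary 4(b). For update (II) with a zero self-weight, the convex bound keeps the additive term $E_T$. Replacing $P$ by $(\mathrm{Id}+P)/2$ avoids this for $\eta_t\le1/\beta$. Our sampling term uses $M$, whereas Nguyen-Cung and Nguyen (2026b) also give a version with the variance.

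## Appendix A. Technical Tools

**Lemma A.1** (Hardt et al., 2016, Lemma 3.6). If $f$ is convex and $\beta$-smooth and $0\le\eta\beta\le2$, then $v\mapsto v-\eta\nabla f(v)$ is nonexpansive.

For a bounded set $X\subset\mathbb R^d$, let $\omega(X)=\mathbb E\sup_{v\in X}\langle g,v\rangle$. Let $\varphi_\rho$ be the density of $\rho g$.

**Lemma A.2 (Known Gaussian inequalities).**

(a) Every seminorm $F$ satisfies $(\mathbb EF(g)^6)^{1/6}\lesssim\mathbb EF(g)$. Every $a$-Lipschitz function $F$ satisfies $\mathbb Ee^{s(F(g)-\mathbb EF(g))}\le e^{s^2a^2/2}$.

(b) $X$ can be split into at most $\exp(C\omega(X)^2/b^2)$ sets of diameter at most $b$.

(c) $\int\sup_{v\in X}\varphi_\rho(y-v)\,dy\le e^{\omega(X)/\rho}$.

(d) Closed convex sets $K_1,\dots,K_l$, symmetric about $0$, satisfy $\mathbb P(g\in\bigcap_iK_i)\ge\prod_i\mathbb P(g\in K_i)$.

Parts (a) and (b) are Gaussian concentration and Sudakov's inequality (see Ledoux and Talagrand, 1991). Part (c) is McMullen's (1991) inequality for the Wills functional (see Vitale, 1996). Part (d) is the Gaussian correlation inequality (Royen, 2014).

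The next lemma is a weighted form of an inequality of Daniels (1945).

**Lemma A.3.** Let $X_j\ge0$ be independent, with $\mathbb P(X_j\le a)\le Ka$ for all $a>0$. Let $\gamma_j\ge0$ have sum $\Gamma$. With probability at least $1-1/A$, we have $\sum_j\gamma_j\mathbf 1[X_j\le a]\le AKa\Gamma$ for all $a>0$.

*Proof.* By the quantile coupling, $KX_j\ge U_j$ with $U_j$ independent and uniform on $[0,1]$. The process $s^{-1}\sum_j\gamma_j\mathbf 1[U_j\le s]$, $0<s\le1$, is a reverse martingale with mean $\Gamma$. Apply Doob's inequality. For $Ka>1$ the claim is trivial. ∎

The following estimate drives the stability proof. The path it uses is Alexander's (1985) continuous contraction.

**Lemma A.4.** Let $v_i,v_i'\in\mathbb R^d$ and $c_i\in\mathbb R$ be finite families, with $\|v_i'-v_k'\|\le\|v_i-v_k\|$ and $\|v_i'-v_i\|\le a$. Put $Y=\max_i\{\langle g,v_i\rangle-c_i\}$, and define $Y'$ likewise. Then

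$$\mathbb Ee^{s(Y'-Y)}\le e^{\pi^2s^2a^2/8}\qquad(s>0).$$

Letting $s\to0$ gives $\mathbb EY'\le\mathbb EY$.

*Proof.* For $\theta\in[0,\pi]$ set

$$p_i(\theta)=\Big(\tfrac{v_i+v_i'}2+\cos\theta\,\tfrac{v_i-v_i'}2,\ \sin\theta\,\tfrac{v_i-v_i'}2\Big)\in\mathbb R^{2d}.$$

Then $\|p_i-p_k\|^2$ is a constant plus $\frac12\cos\theta\,(\|v_i-v_k\|^2-\|v_i'-v_k'\|^2)$. Hence $\langle\dot p_i-\dot p_k,p_i-p_k\rangle\le0$. Also $\|\dot p_i\|\le a/2$.

Fix $\theta$. For $h\in\mathbb R^{2d}$, let $i(h)$ be the smallest index maximizing $\langle h,p_i\rangle-c_i$. If $i=i(h)\ne k=i(h')$, adding the two optimality inequalities gives $\langle h-h',p_i-p_k\rangle>0$, because one of them is strict. So $h-h'\ne s(\dot p_i-\dot p_k)$.

The piecewise translation $h\mapsto h-s\dot p_{i(h)}$ is therefore injective, and the Gaussian density composed with it has integral at most one. For standard Gaussian $h$ this gives $\mathbb Ee^{s\langle h,\dot p_{i(h)}\rangle}\le e^{s^2a^2/8}$.

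Finally, let $g$ be the first block of $h$. The maximum is Lipschitz in $\theta$, so $Y'-Y=\int_0^\pi\langle h,\dot p_{i(h)}\rangle\,d\theta$. Apply Jensen's inequality in $\theta$ and the previous bound with $\pi s$ in place of $s$. ∎

## Appendix B. Proofs for D-SGD

**Lemma B.1.** Let $v$ be $\gamma$-stable and $v'$ be $\gamma'$-stable. Let $e_j$ be the $j$-th unit vector.

(a) Constant maps are stable for every parameter, and $av+a'v'$ is $(|a|\gamma+|a'|\gamma')$-stable. In particular, increasing $\gamma$ preserves stability.

(b) If $F$ is $l$-Lipschitz, then $F\circ v$ is $l\gamma$-stable.

(c) If $F_\pm$ are nonexpansive and move each value of $v$ by at most $a$, then $\sigma\mapsto F_{\sigma_j}(v(\sigma))$ is $(\gamma+2ae_j)$-stable.

(d) If $F_\pm$ are $l$-Lipschitz and have norm at most $a$ at each value of $v$, then $\sigma\mapsto F_{\sigma_j}(v(\sigma))$ is $(l\gamma+2ae_j)$-stable.

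*Proof.* The bounds for a single flip follow from the triangle inequality, so we check (3). Part (a) follows from subadditivity of the maximum and symmetry of $g$. Part (b) follows from Lemma A.4 by scaling.

For (c) and (d), fix $\sigma$ and $b$, and take $l=1$ in (c). Let $Y_\pm$ be the maximum in (3) for $F_\pm\circ v$ with parameter $l\gamma$. In (c), let $Y_0$ be the maximum in (3) for $v$. In (d), let $Y_0=l\sum_k\gamma_kb_k$. In both cases

$$\mathbb EY_0\le l\sum_k\gamma_kb_k,\qquad\mathbb Ee^{s(Y_\pm-Y_0)}\le e^{\pi^2s^2a^2/8}.$$

For (c) the second inequality is Lemma A.4. For (d) it follows from (b) and Lemma A.2(a), since $Y_\pm$ is $a$-Lipschitz in $g$.

The maximum we must bound is at most $\max\{Y_{\sigma_j},\,Y_{-\sigma_j}-2a/b_j^2\}$. By Jensen's inequality with $s=b_j/a$, its mean exceeds $\mathbb EY_0$ by at most

$$\frac1s\log\Big[e^{\pi^2s^2a^2/8}\big(1+e^{-2/b_j}\big)\Big]\le ab_j\Big(\frac{\pi^2}8+b_j^{-2}e^{-2/b_j}\Big)\le2ab_j.\qquad∎$$

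**Proof of Theorems 2, 7, 8 and 9.** Fix $S^\pm$. We show by induction that each $w^t(i)$, as a function of $\sigma$, is stable with a parameter of sum at most $\Gamma_t$, where $\Gamma_1=0$. By Lemma B.1(b) we may ignore the projection. Consider update (II).

*Convex case.* Write the update as

$$\sum_{l\ne i}P^t_{il}w^t(l)+P^t_{ii}\,F(w^t(i)),\qquad F(v)=v-\frac{\eta_t}{P^t_{ii}}\nabla f(v;Z_{j_t(i)}).$$

The map $F$ depends on one coordinate of $\sigma$. It is nonexpansive by Lemma A.1 and moves points of $\mathcal W$ by at most $\eta_tL/P^t_{ii}$. Since the rows of $P^t$ sum to one, Lemma B.1(a),(c) give $\Gamma_{t+1}=\Gamma_t+2\eta_tL$.

*Strongly convex case.* The function $\tilde f=f-\frac\mu2\|\cdot-w^1\|^2$ is convex and $(\beta-\mu)$-smooth. On $\mathcal W$ we have $\mu\|v-w^1\|\le\|\nabla f(v)-\nabla f(w^1)\|\le2L$, so $\|\nabla\tilde f\|\le3L$. With $\eta'=\eta_t/(P^t_{ii}-\eta_t\mu)$,

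$$P^t_{ii}v-\eta_t\nabla f(v)=(P^t_{ii}-\eta_t\mu)\big(v-\eta'\nabla\tilde f(v)\big)+\eta_t\mu w^1.$$

The stepsize condition gives $\eta'>0$ and $\eta'(\beta-\mu)\le2$. Hence $\Gamma_{t+1}=(1-\eta_t\mu)\Gamma_t+6\eta_tL$, which stays at most $6L/\mu$.

*Nonconvex case.* Lemma B.1(d), applied to the gradient, gives $\Gamma_{t+1}=(1+\beta\eta_t)\Gamma_t+2\eta_tL$.

For update (I), apply the same arguments with $1$ in place of $P^t_{ii}$ to each local step, and then average. The sequence $\Gamma_t$ is nondecreasing in all three cases. So Lemma B.1(a) covers every convex combination of iterates. The generalization bounds follow from Theorem 1. ∎

**Proof of Proposition 5.** Let $z=(k,\xi)$, where $k$ is uniform on $\{1,\dots,d\}$ with $d=2N^2$, and $\xi$ is an independent uniform sign. Let $\bar\xi$ be the mean of the $N$ signs. The standard binomial estimate $\mathbb P(\sqrt N\bar\xi\le-u)\ge C^{-1}e^{-Cu^2}$ holds for $0\le u\le\sqrt N$. For small $c$ it gives $\mathbb P(\bar\xi\le-2c\sqrt{p/N})\ge2\delta$. The loss $f=M\xi/2$ then proves the first claim.

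For the second claim, take $\mathcal W=[0,M/(2L)]^d$, $w^1=0$ and $f(w;z)=-Lw_k+M\xi/2$. With probability at least $1/2$, independently of the signs, the $N$ labels $k$ are distinct. The stepsize condition then keeps the projection inactive. Each final local model is supported on the observed labels and has coordinate sum $L\sum_t\eta_t$. Thus

$$R(w^{T+1})-R_S(w^{T+1})=L^2\sum_t\eta_t\Big(\frac1N-\frac1d\Big)-\frac{M\bar\xi}2\ge\frac\epsilon4-\frac{M\bar\xi}2.\qquad∎$$

**Proof of Proposition 6.** Let $v^t$ be the iterates of (I) with all matrix entries equal to $1/m$ and the same indices. Unrolling (II) on the orthogonal complement of $\mathbf 1$, as in Sun et al. (2021), gives

$$\frac1m\sum_i\|w^t(i)-w^t\|\le L\sum_{q<t}\eta_q\lambda^{t-q-1}.$$

Also $w^{t+1}=w^t-\frac{\eta_t}m\sum_i\nabla f(w^t(i);Z_{j_t(i)})$. By Lemma A.1 and smoothness,

$$\|w^{t+1}-v^{t+1}\|\le\|w^t-v^t\|+\eta_t\beta L\sum_{q<t}\eta_q\lambda^{t-q-1}.$$

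So the losses of $w^{T+1}$ and $v^{T+1}$ differ by at most $E_T$, for all $S$ and $z$. Apply Theorem 3 to $v^{T+1}$, whose loss is bounded by $M+E_T$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Reduction to random signs

**Proposition C.1.** Let $w:\{\pm1\}^N\to\mathcal W$ be $\gamma$-stable with $\sum_j\gamma_j\le\Gamma$. Let $u_1,\dots,u_N$ satisfy Assumption 1, with $|u_j(w(\sigma))|\le M$ for all $\sigma$. Put $\ell=\log(1+\beta M/L^2)$. For uniform $\sigma$, with probability at least $1-\delta$,

$$G(\sigma):=\sum_j\sigma_ju_j(w(\sigma))\lesssim M\sqrt{Np}+L\Gamma\big(1+\min\{p,\sqrt{p\ell}\}\big).$$

To deduce Theorem 1, let $S'$ be an independent copy of $S$. Given $S$, Chebyshev's inequality puts $R_{S'}(\mathcal A(S))$ within $2M/\sqrt N$ of $R(\mathcal A(S))$ with probability at least $3/4$. Hence, evaluating all risks at $\mathcal A(S)$,

$$\mathbb P\big(|R-R_S|>u+2M/\sqrt N\big)\le\tfrac43\,\mathbb P\big(|R_{S'}-R_S|>u\big).$$

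Exchanging corresponding examples of $S$ and $S'$ at random shows that $R_{S'}-R_S$ has the law of $2G/N$. Here $S^\pm$ are independent copies of $S$, $w(\sigma)=\mathcal A(S^\sigma)$, and $u_j=\frac12\big(f(\cdot;Z_j^-)-f(\cdot;Z_j^+)\big)$. Condition on $S^\pm$ and apply Proposition C.1 to $\pm u_j$ with $\delta/3$.

It remains to prove Proposition C.1. The case $\Gamma=0$ is Hoeffding's inequality. Otherwise add $\Gamma/N$ to each $\gamma_j$ and call the new sum $\Gamma$. At the cost of a factor of two, we may thus assume $\sum_j\gamma_j=\Gamma$ and $\gamma_j\ge\Gamma/(2N)$.

### C.2 The bound linear in $p$

Let $0<\alpha\le1/(5L\Gamma)$. Let $U_j$ be independent with distribution function $F(x)=e^x/(2\cosh x)$. Call $\sigma$ *consistent* if $X_j=\sigma_j(\alpha u_j(w(\sigma))-U_j)>0$ for all $j$. This has probability

$$\prod_jF\big(\alpha\sigma_ju_j(w(\sigma))\big)\ge2^{-N}e^{\alpha G(\sigma)-\alpha^2M^2N/2}.$$

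Condition on this event. The $X_j$ remain independent, and $\mathbb P(X_j\le a)\le2a$ because $F(x-a)\ge e^{-2a}F(x)$. By Lemma A.3, with probability at least $1/2$ we have $\sum_j\gamma_j\mathbf 1[X_j\le a]\le4a\Gamma$ for all $a$.

In that case no other $\sigma'$ is consistent. Indeed, let $b>0$ be the sum of $\gamma_j$ over the coordinates where a consistent $\sigma'$ differs from $\sigma$. Each of these has $X_j\le\alpha Lb$, so $b\le4\alpha L\Gamma b<b$, a contradiction.

The events "$\sigma$ is the only consistent point" are disjoint. Summing their probabilities gives $\mathbb Ee^{\alpha G}\le2e^{\alpha^2M^2N/2}$. Optimizing $\alpha$ in Markov's inequality, with probability at least $1-\delta$,

$$G\lesssim M\sqrt{Np}+L\Gamma p.\tag{5}$$

From now on set

$$\alpha=\sqrt{\frac p{M^2N+L^2\Gamma^2\ell}},\qquad K=\alpha L\Gamma,\qquad\text{so that}\quad\alpha^2M^2N+K^2\ell=p.$$

The other half of Proposition C.1 is the bound $G\lesssim(p+K)/\alpha$. If $K<1$ it follows from (5), so assume $K\ge1$.

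### C.3 Smoothing the signs

Let $c\le1/2$ be a universal constant, to be fixed in C.5. No constant introduced before then depends on $c$. Define

$$\rho=\min\Big\{\frac ML,\frac c{\alpha\beta\Gamma}\Big\},\qquad r=\delta\min\Big\{\rho,\frac\Gamma{\sqrt{2N}}\Big\},\qquad\tau_j=\frac{r^2}{\Gamma\gamma_j}.$$

Then $r\le\rho\le L/(2\beta)$ and $\tau_j\le2Nr^2/\Gamma^2\le1$.

Let $\zeta_j$ have density $\cos(\zeta/\tau_j)/(2\tau_j)$ on $|\zeta|\le\pi\tau_j/2$, and put $\psi_j(x)=\mathbb E|x+\zeta_j|$. Let $x_j$ have density proportional to $e^{-\psi_j}$. This density is at most $3$, because $|x|\le\psi_j(x)\le|x|+\pi/2$. Take all these variables independent, write $q$ for the density of $x\in\mathbb R^N$, and set $\sigma_j=\operatorname{sign}(x_j+\zeta_j)$. By symmetry, $\sigma$ is uniform and independent of $(|x_j|)_j$.

Write $\mathbb E_x$ for expectation given $x$, and $w$ for $w(\sigma)$. Given $x$, the signs are independent with means

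$$\bar\sigma_j=\psi_j'(x_j)=\sin\vartheta_j,$$

where $\vartheta_j$ is $x_j/\tau_j$ clipped to $[-\pi/2,\pi/2]$. Only the signs in $I=\{j:|x_j|<\pi\tau_j/2\}$ are random. Put

$$\bar w=\mathbb E_xw,\quad h_j=\mathbb E_x\nabla u_j(w),\quad\bar G=\sum_j\bar\sigma_j\,\mathbb E_xu_j(w),\quad\nu_j(a)=\mathbb E_x\Big(1+\frac{|x_j+\zeta_j|}a\Big)^{-2}.$$

Call $x$ *regular* if

$$\sum_j\gamma_j\mathbf 1[|x_j|\le a]\le36a\Gamma\ \ \forall a>0,\qquad\sum_j\frac1{(\tau_j+|x_j|)^2}\le\frac{36\Gamma^2}{r^2},\qquad\sum_j\nu_j(\alpha M)\le36\alpha MN.\tag{6}$$

We have $\mathbb P(|x_j|\le a)\le6a$, $\mathbb E(\tau_j+|x_j|)^{-2}\le6/\tau_j$ and $\mathbb E\nu_j(a)\le6a$. By Lemma A.3 and Markov's inequality, each condition fails with probability at most $1/6$. So $x$ is regular with probability at least $1/2$. Regularity depends only on $(|x_j|)_j$, so it is independent of $\sigma$.

For regular $x$, the second condition and $\gamma_j\tau_j=r^2/\Gamma$ give

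$$\sum_{|x_j|\le\pi\tau_j}\gamma_j^2\lesssim r^2,\qquad\sum_{|x_j|\le\pi\tau_j}\frac{\gamma_j}{\tau_j}\lesssim\Gamma.\tag{7}$$

Moreover, for a universal $C_0$,

$$\mathbb E_x\|w-\bar w\|^4\lesssim r^4,\qquad\sum_j\gamma_j\nu_j(a)\le C_0a\Gamma\quad\forall a>0.\tag{8}$$

For the first bound, the Efron–Stein inequality and (7) give $\mathbb E_x\|w-\bar w\|^2\lesssim r^2$, and McDiarmid's inequality for $\|w-\bar w\|$ gives the fourth moment. For the second, if $|x_j|\le\pi\tau_j$, use $\nu_j(a)\le a/\tau_j$ and (7). Otherwise use $\nu_j(a)\le4(1+|x_j|/a)^{-2}$ and integrate the first condition in (6).

For a function $F$ on the cube, let $\partial_jF$ be half the difference between its values at $\sigma_j=1$ and $\sigma_j=-1$.

**Lemma C.2.** $\mathbb E|G-\bar G|\lesssim\delta(M\sqrt N+L\Gamma)$.

*Proof.* Let $v$ be any map from the cube to $\mathcal W$ that moves by at most $\gamma_k$ when coordinate $k$ flips. Let $F_i$ be $\nabla u_i(v)$ with $\sigma_i$ set to $1$. Then $\sum_i\|\nabla u_i(v)-F_i\|\le\beta\Gamma$. For $i\ne k$,

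$$\mathbb E\,\sigma_i\sigma_k\langle F_i,F_k\rangle=\mathbb E\langle\partial_kF_i,\partial_iF_k\rangle\le\beta^2\gamma_i\gamma_k.$$

Hence $\mathbb E\|\sum_{i\ne j}\sigma_i\nabla u_i(v)\|^2\lesssim L^2N+\beta^2\Gamma^2$.

Let $w^\pm$ be $w$ with $\sigma_j=\pm1$, and let $v_s=sw^++(1-s)w^-$. Then

$$\partial_jG=\frac{u_j(w^+)+u_j(w^-)}2+\int_0^1\Big\langle\sum_{i\ne j}\sigma_i\nabla u_i(v_s),\,\partial_jw\Big\rangle ds,$$

so $\mathbb E(\partial_jG)^2\lesssim M^2+\gamma_j^2(L^2N+\beta^2\Gamma^2)$. The set $I$ is independent of $\sigma$, and $\mathbb P(j\in I)\lesssim\tau_j$. The Efron–Stein inequality given $x$ therefore yields

$$\mathbb E(G-\mathbb E_xG)^2\lesssim\sum_j\tau_j\,\mathbb E(\partial_jG)^2\lesssim r^2\Big(\frac{M^2N^2}{\Gamma^2}+L^2N+\beta^2\Gamma^2\Big)\lesssim\delta^2(M^2N+L^2\Gamma^2).$$

Finally, $|\mathbb E_xG-\bar G|\le\sum_j|\operatorname{Cov}_x(\sigma_j,u_j(w))|\le L\sum_{j\in I}\gamma_j$. The mean of the right side is $\lesssim LNr^2/\Gamma\le\delta L\Gamma$. ∎

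By Lemma C.2, Markov's inequality, and the independence of $\sigma$ from regularity,

$$\tfrac12\,\mathbb P\big(G>u+C(M\sqrt N+L\Gamma)\big)\le\mathbb P(\bar G>u,\ x\text{ regular})+\delta/4.$$

Since $M\sqrt N+L\Gamma\le(p+K)/\alpha$, it suffices to prove that, for all $u$,

$$\mathbb P(\bar G>u,\ x\text{ regular})\le e^{-\alpha u+C(p+K)}.\tag{9}$$

### C.4 Widths of the smoothed models

For $x,x'\in\mathbb R^N$ and $a>0$, define the symmetric quantity

$$D_a(x,x')=\sum_j\gamma_j\,\mathbb P_\zeta\big(\operatorname{sign}(x_j+\zeta_j)\ne\operatorname{sign}(x_j'+\zeta_j)\big)\Big(1+\frac{|x_j-x_j'|}a\Big)^4.$$

The two signs can differ only if $|x_j+\zeta_j|\le|x_j-x_j'|$. So the $j$-th term is at most

$$\gamma_j\nu_j(a)\big(1+|x_j-x_j'|/a\big)^6,\tag{10}$$

where $\nu_j$ may be evaluated at either $x$ or $x'$.

**Lemma C.3.** Let $x$ be regular, let $F:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, and let $A\ge1$. The seminorm

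$$Q(g)=\sup\big\{|\langle g,\mathbb E_{x'}F(w)-\mathbb E_xF(w)\rangle|:\ D_a(x,x')\le Aa\Gamma\big\}$$

satisfies $(\mathbb EQ^6)^{1/6}\lesssim Aa\Gamma$.

*Proof.* By Lemma B.1(b), $F\circ w$ is $\gamma$-stable. Fix $\zeta$, and take $\sigma=\operatorname{sign}(x+\zeta)$ and $b_j=(1+|x_j+\zeta_j|/a)^{-2}$. Let $Y(g,\zeta)\ge0$ be the maximum in (3) for $F\circ w$, minus $\langle g,F(w(\sigma))\rangle$. Test this maximum at $\sigma'=\operatorname{sign}(x'+\zeta)$ and average over $\zeta$:

$$\langle g,\mathbb E_{x'}F(w)-\mathbb E_xF(w)\rangle\le\mathbb E_\zeta Y(g,\zeta)+D_a(x,x').$$

By (3) and (8), $\mathbb E_g\mathbb E_\zeta Y\le\sum_j\gamma_j\nu_j(a)\le C_0a\Gamma$. Using both $g$ and $-g$ gives $\mathbb EQ\le(2C_0+A)a\Gamma$. Lemma A.2(a) finishes the proof. ∎

### C.5 The transport map and its good set

We prove (9) by a change of variables, in the spirit of Ramer (1974). For $y\in\mathbb R^d$ define

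$$\theta_j(x,y)=\mathbb E_xu_j(w)+\langle h_j,y-\bar w\rangle,\qquad\mathcal T_y(x)=x-\alpha\theta(x,y).$$

This map is $C^1$, since $\theta$ is a polynomial in $y$ and the $\bar\sigma_j$. To each pair $(x,y)$ we attach $g=(y-\bar w)/\rho$, so that $\theta_j=\mathbb E_xu_j(w)+\rho\langle h_j,g\rangle$.

Let $\tilde\sigma$ be an independent copy of $\sigma$ given $x$, and let $\tilde w=w(\tilde\sigma)$. Then $\theta_j=\mathbb E_x\Lambda_j$, where

$$\Lambda_j=u_j(w)+\langle\nabla u_j(\tilde w),y-w\rangle.$$

As a function of $(\sigma,\tilde\sigma,y)$, $\Lambda_j$ does not involve $x$. By smoothness,

$$\Lambda_j=u_j(\bar w)+\rho\langle\nabla u_j(\tilde w),g\rangle+\mathcal R_j,\qquad|\mathcal R_j|\le\beta\big(\|w-\bar w\|^2+\|\tilde w-\bar w\|^2\big).\tag{11}$$

Let $x$ be regular, and let $C_1$ be a large universal constant. By (8) and (11),

$$\operatorname{Var}_x(\Lambda_j)^{1/2}\le s_j:=C_1\beta r^2+\rho\operatorname{Var}_x\big(\langle\nabla u_j(w),g\rangle\big)^{1/2}.\tag{12}$$

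The derivative of $\theta_j$ with respect to $\bar\sigma_j$ is $\mathbb E_x\partial_j[u_j(w)-\langle h_j,w\rangle]+\rho\langle\mathbb E_x\partial_j\nabla u_j(w),g\rangle$. Its first term is $\lesssim\beta\gamma_j(\gamma_j+r)$ in absolute value, by smoothness and (8). For $j\in I$ we have $\gamma_j\lesssim r$ by (7). Thus

$$\tau_j\Big|\frac{\partial\theta_j}{\partial x_j}\Big|\le t_j:=C_1\beta\gamma_jr+\rho\,|\langle\mathbb E_x\partial_j\nabla u_j(w),g\rangle|\qquad(j\in I).\tag{13}$$

**Scales.** Put $a_k=2^{-k}\alpha M$ and $k_*=\lfloor\log_2(1+\beta M/L^2)\rfloor$. Since $\rho\le\min\{M/L,L/(2\beta)\}$, we have $2^{-k_*}M/L\ge\rho$, and so $a_{k_*}\Gamma\ge K\rho\ge r$. Let $J\ge k_*$ be the largest $k$ with $a_k\Gamma\ge r$. Then

$$2^J\le\frac{\alpha M\Gamma}r=\frac1\delta\max\Big\{K,\ \frac{K^2\beta M}{cL^2},\ \alpha M\sqrt{2N}\Big\}.$$

Since $K\ge1$, we have $\ell\le p$. Hence $J\lesssim p+K+\log(1/c)$.

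**Envelopes.** For $k\le k_*$, let $B^\circ_{k,j}=C_1a_k+2\alpha\rho|\langle h_j,g\rangle|$. Since $\alpha\rho L\le a_k$, (8) provides a universal $A\ge\max\{1,128C_0\}$ with

$$\mathbb E_g\sum_j\gamma_j\nu_j(a_k)(1+B^\circ_{k,j}/a_k)^6\le Aa_k\Gamma/4.$$

With this $A$ and $a=a_k$, let $Q_{k,0}$ and $Q_{k,j}$ be the seminorms of Lemma C.3 for $F=\mathrm{Id}$ and $F=\nabla u_j/\beta$, respectively. Put

$$B_{k,j}=\alpha\beta\rho\,\big(C_2a_k\Gamma+Q_{k,j}(g)\big).$$

Here $C_2$ is universal and large compared with the constant in (G3) below.

Call $(x,y)$ *good* if $x$ is regular and the following conditions hold.

- **(G1)** $\sum_j\nu_j(a_0)\big(2+\rho|\langle h_j,g\rangle|/M\big)^3\le Ca_0N$.
- **(G2)** $\sum_j\gamma_j\nu_j(a_k)(1+B^\circ_{k,j}/a_k)^6\le Aa_k\Gamma/2$ for $0\le k\le k_*$.
- **(G3)** $Q_{k,0}(g)\le Ca_k\Gamma$ for $0\le k\le J$.
- **(G4)** $\sum_j\gamma_j\nu_j(a_{k+1})(1+B_{k,j}/a_{k+1})^6\le Aa_{k+1}\Gamma$ for $0\le k<J$.
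- **(G5)** $\displaystyle\sum_j\frac{B_{J,j}^2+\alpha^2s_j^2}{(\tau_j+|x_j|)^2}+\sum_{j\in I}\frac{\alpha t_j}{\tau_j}\le10^{-3}$.

Fix a regular $x$ and let $g$ be standard Gaussian. We check that each left side has mean at most half of its right side.

- For (G1), use (6) and $\rho L\le M$.
- For (G2), this is the choice of $A$.
- For (G3), use Lemma C.3.
- For (G4), Lemma C.3 and $\alpha\beta\rho\Gamma\le c$ give $(\mathbb EB_{k,j}^6)^{1/6}\lesssim ca_k$. For small $c$ this norm is at most $a_{k+1}$, so the mean is at most $64C_0a_{k+1}\Gamma$.
- For (G5), we have $a_J<2r/\Gamma$. So $B_{J,j}$ and $\alpha s_j$ have $L^2$ norms $\lesssim cr/\Gamma$, and $\alpha\mathbb Et_j\lesssim c\gamma_j/\Gamma$. By (6) and (7), the mean is $\lesssim c$.

Now fix $c$ small enough for (G4) and (G5). Each of these at most $3J+4$ conditions holds with probability at least $1/2$. Each left side is an even convex function of $g$. By Lemma A.2(d),

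$$\mathbb P_g\big((x,\bar w+\rho g)\text{ is good}\big)\ge2^{-3J-4}\ge e^{-C(p+K)}.\tag{14}$$

### C.6 Three properties of the transport

Primes denote quantities attached to a second pair. For $\xi\in\mathbb R^N$, let

$$X_\xi=\{\bar w(x):\ \text{some }y\text{ makes }(x,y)\text{ good and }\mathcal T_y(x)=\xi\}.$$

**Lemma C.4 (Small fibers).** Good pairs with $\mathcal T_y(x)=\mathcal T_{y'}(x')$ satisfy $D_{a_0}(x,x')\le Aa_0\Gamma$. Moreover, for every $\xi$,

$$\int\sup_{v\in X_\xi}\varphi_\rho(y-v)\,dy\le e^{C(p+K)}.$$

*Proof.* Suppose that $k=0$, or that $k\le k_*$ and $\|\bar w-\bar w'\|\le2^{-k}M/L$. By (8) and $r\le2^{-k}M/L$,

$$\alpha|\mathbb E_xu_j(w)-\mathbb E_{x'}u_j(w)|\le\alpha\min\big\{2M,\ L\|\bar w-\bar w'\|+CLr\big\}\le C_1a_k.$$

Since $x-x'=\alpha(\theta-\theta')$, we get $|x_j-x_j'|\le\max\{B^\circ_{k,j},(B^\circ_{k,j})'\}$. For each $j$, use (10) at the point with the larger envelope. Condition (G2) for the two pairs gives $D_{a_k}(x,x')\le Aa_k\Gamma$.

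Apply Lemma C.3 with $F=\mathrm{Id}$. It shows that $\omega(X_\xi)\lesssim a_0\Gamma=KM/L$. For $k\le k_*$, it also shows that every subset of $X_\xi$ of diameter at most $2^{-k}M/L$ has width $\lesssim K2^{-k}M/L$.

Now apply Lemma A.2(b) $k_*$ times, halving the diameter each time. This splits $X_\xi$ into at most $e^{CK^2k_*}\le e^{CK^2\ell}$ pieces. Each piece $X$ satisfies

$$\frac{\omega(X)}\rho\lesssim\frac{KM/L}{1+\beta M/L^2}\Big(\frac LM+\frac{\beta K}{cL}\Big)\lesssim K+K^2\ell.$$

Apply Lemma A.2(c) to each piece, and use $K^2\ell\le p$. ∎

**Lemma C.5 (Injectivity).** If $(x,y)$ and $(x',y)$ are good and $\mathcal T_y(x)=\mathcal T_y(x')$, then $x=x'$.

*Proof.* Put $\Delta=x'-x$, so that $\Delta_j=\alpha(\mathbb E_{x'}-\mathbb E_x)\Lambda_j$.

*Coarse scales.* Suppose $k\le J$ and $D_{a_k}(x,x')\le Aa_k\Gamma$. This holds for $k=0$ by Lemma C.4. The two pairs share $y$, so $\rho(g-g')=\bar w'-\bar w$. By (G3) for both pairs,

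$$\|\bar w'-\bar w\|^2=\rho\langle g-g',\bar w'-\bar w\rangle\le\rho\big(Q_{k,0}(g)+Q'_{k,0}(g')\big)\lesssim\rho a_k\Gamma.$$

Also $r^2\le\rho a_k\Gamma$. Use the decomposition (11) at $x$, and (8) at both points:

$$|\Delta_j|\le C\alpha\beta\big(\|\bar w'-\bar w\|^2+r^2\big)+\alpha\rho|\langle h_j'-h_j,g\rangle|\le B_{k,j}.$$

If $k<J$, then (10) and (G4) give $D_{a_{k+1}}(x,x')\le Aa_{k+1}\Gamma$. By induction, $|\Delta_j|\le B_{J,j}$ for all $j$.

*Fine scales.* Let $H$ be the Euclidean distance between the square roots of the mass functions of $(\sigma,\tilde\sigma)$ given $x$ and given $x'$. Put $\hat\tau_j=\tau_j+\max\{|x_j|,|x_j'|\}$.

We have $|\vartheta_j-\vartheta_j'|\le\min\{\pi,|\Delta_j|/\tau_j\}$, and this difference vanishes unless $\hat\tau_j\le|\Delta_j|+3\tau_j$. So $|\vartheta_j-\vartheta'_j|\le8|\Delta_j|/\hat\tau_j$. The squared distance $H^2$ is subadditive over independent coordinates, and each sign contributes at most $(\vartheta_j-\vartheta_j')^2/4$. With (G5), this gives

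$$H^2\le32\sum_j\Delta_j^2/\hat\tau_j^2\le\tfrac14.\tag{15}$$

Apply the Cauchy–Schwarz inequality to $\Lambda_j-\mathbb E_x\Lambda_j$, using (12) at both points:

$$|\Delta_j|/\alpha\le H\big(s_j+s_j'+|\Delta_j|/\alpha\big).$$

Hence $|\Delta_j|\le2\alpha H(s_j+s_j')$. Substituting in (15) and using (G5) for both pairs gives $H^2\le512\cdot10^{-3}H^2$. So $H=0$, and therefore $\Delta=0$. ∎

**Lemma C.6 (Gain in density).** Every good pair satisfies $|\det D\mathcal T_y(x)|\ge1/2$ and

$$\log\frac{q(\mathcal T_y(x))}{q(x)}\ge\alpha\bar G+\alpha\rho\Big\langle\sum_j\bar\sigma_jh_j,\,g\Big\rangle-Cp.$$

*Proof.* The derivative of $\theta$ in $x_j$ vanishes for $j\notin I$. After conjugating by $\operatorname{diag}(\tau_j)$, the determinant equals $\det(\mathrm{Id}-W)$, where for $i,j\in I$

$$W_{ij}=\frac{\alpha\tau_j}{\tau_i}\frac{\partial\theta_i}{\partial x_j}=\frac\alpha{\tau_i}\,\mathbb E_x\Big[\Lambda_i\,\frac{(\sigma_j-\bar\sigma_j)+(\tilde\sigma_j-\bar\sigma_j)}{\cos\vartheta_j}\Big].$$

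The standardized signs are orthonormal. Bessel's inequality, (12) and (G5) give $\|W\|_F^2\le2\sum_{i\in I}\alpha^2s_i^2/\tau_i^2\le1/4$. By (13) and (G5), $|\operatorname{tr}W|\le10^{-3}$. The squared moduli of the eigenvalues sum to at most $\|W\|_F^2$, and $|\log(1-z)+z|\le|z|^2$ for $|z|\le1/2$. Therefore

$$|\det(\mathrm{Id}-W)|\ge e^{-|\operatorname{tr}W|-\|W\|_F^2}\ge1/2.$$

For the density, average the inequality $|v-b|\le|v|-b\operatorname{sign}(v)+2|b|\mathbf 1[|v|\le|b|]$ over $v=x_j+\zeta_j$:

$$\psi_j(x_j-b)\le\psi_j(x_j)-b\bar\sigma_j+2a_0\,\nu_j(a_0)\,(1+|b|/a_0)^3.$$

Take $b=\alpha\theta_j$ and sum over $j$. By (G1), the last terms sum to at most $Ca_0^2N\le Cp$. ∎

### C.7 Proof of (9)

Let $\mathcal G$ be the set of good pairs with $\bar G>u$ and $\langle\sum_j\bar\sigma_jh_j,g\rangle\ge0$. Goodness is invariant under $g\mapsto-g$, so (14) gives

$$\mathbb P(\bar G>u,\ x\text{ regular})\le2e^{C(p+K)}\iint_{\mathcal G}q(x)\,\varphi_\rho(y-\bar w(x))\,dx\,dy.$$

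By Lemma C.6, the integral is at most

$$2e^{-\alpha u+Cp}\iint_{\mathcal G}q(\mathcal T_y(x))\,|\det D\mathcal T_y(x)|\,\varphi_\rho(y-\bar w(x))\,dx\,dy.$$

By Lemma C.5, we may substitute $\xi=\mathcal T_y(x)$ for each $y$. The new integrand is at most $q(\xi)\sup_{v\in X_\xi}\varphi_\rho(y-v)$. Integrate first over $y$, using Lemma C.4, and then over $\xi$. The last double integral is thus at most $e^{C(p+K)}$. This proves (9), Proposition C.1 and Theorem 1. ∎
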